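\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}

\title{Generic identifiability and model selection for large sparse rooted networks from unordered snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the invariant distribution of a system of interacting finite-valued variables determines its dynamics. Each variable jumps at rates that are arbitrary positive functions of its own state and of the states of its parents in a directed graph. Cycles and reciprocal arcs are allowed. If the graph is connected, then for almost every choice of rates the conditional dependence graph of the invariant distribution is complete, so it does not reveal the interactions. We prove that the distribution can nevertheless determine them. Assume that the in-degrees and out-degrees are at most $k$, that some vertex reaches all the others, and that the number of vertices exceeds a constant depending on $k$ and the alphabet. Then, for almost every choice of rates, the invariant distribution determines the directed graph, and all the rates up to one common factor, among all dynamics with degrees at most $k$. Under these assumptions, a global penalized criterion that ignores the order of the observations recovers both almost surely from any stationary sample with summable mixing rate.
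\end{abstract}

\section{Introduction}

Let $X^{(1)},\dots,X^{(n)}$ be observations of a stationary process with values in $A^d$, where $A$ is a finite alphabet, and let $\pi$ be their common distribution. Suppose that $\pi$ is the steady state of a dynamics in which each component reacts to a few others, and let $D^*$ be the directed graph of these influences. Our goal is to recover $D^*$, and the dynamics itself, from $\pi$ alone.

\citet{LS} estimate the undirected graph $G^*$ of conditional dependencies of $\pi$. They maximize a penalized pseudo-likelihood over all graphs and prove strong consistency under a mixing condition. Their work belongs to a large literature on structure estimation for Markov random fields; see for example \citet{CT}, \citet{Bresler} and \citet{KM}. Their motivation is to find interactions in EEG signals, river flows and stock indices. For a reversible dynamics such as the Gibbs sampler, $G^*$ is the interaction graph. But systems of this kind have no reason to be reversible, and for almost every dynamics on a connected graph $G^*$ is complete (Proposition~\ref{prop:complete}). This raises the question of whether the interactions can be read from $\pi$ in some other way.

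When transitions are observed, interaction graphs can be estimated from them \citep{BGS,Duarte,GMM}. That information is absent when each replicate is measured once, or when the time order is lost. For this situation \citet{DNB} inferred asymmetric Ising couplings from steady-state correlations, and \citet{DB} proposed a general fitting criterion. \citet{Bairey} used the linear stationarity equations to reconstruct local quantum dynamics. In these works the evidence for uniqueness is numerical or comes from expansions.

The closest identifiability theorems concern diffusions. For linear drift and a known diagonal volatility matrix, \citet{Dettling} identify the coefficients on a known graph without reciprocal arcs, and \citet{Amendola} determine which acyclic graphs can be distinguished. \citet{RH} obtain generic identifiability of a linear drift under non-Gaussian noise. For nonparametric drift, \citet{SDa} prove identifiability on a known acyclic graph. \citet{SDb} allow a known graph with cycles, provided it has no reciprocal arcs and the stationary density satisfies a convexity condition.

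Here the graph is unknown, it may contain cycles and reciprocal arcs, and the rates have no parametric form. Theorem~\ref{thm:main} shows that, for almost every choice of rates, $\pi$ determines both the graph and the rates, up to the unit of time. The theorem holds for every finite alphabet, including the binary one. It needs a bound on the degrees of the true and the competing graphs, a vertex of the true graph from which all others can be reached, and sufficiently many vertices. We know of no earlier theorem that identifies an unknown graph with feedback and nonparametric local mechanisms from a single stationary distribution. Under the same assumptions, Theorem~\ref{thm:cons} gives a strongly consistent estimator from mixing data.

Identifiability amounts to a rank condition that is rational in the rates, so it can be checked at a single point. This principle is standard \citep{AMR,QR}; the difficulty is to find such a point for every graph. We find it among weakly coupled systems in which some rates are negative. We tune the rates so that a prescribed family of relaxation modes has almost zero decay rate. These modes then stay visible in the stationary solution, and they serve as well separated probes of any competing dynamics.

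Section~2 defines the model. Section~3 states and proves the identifiability theorem, and Section~4 treats the estimator. The auxiliary results are proved in the Appendix.

\section{Local dynamics on directed graphs}

Let $V=\{1,\dots,d\}$ and $A=\{0,1,\dots,q-1\}$ with $q\ge2$, and put $A_*=A\setminus\{0\}$. For $x\in A^V$, let $x^{v\to b}$ be the configuration obtained by writing the symbol $b$ at $v$.

All directed graphs have vertex set $V$ and no loops. We write $D(v)$ for the set of parents of $v$ in $D$. Let $\cD_k$ be the set of directed graphs whose in-degrees and out-degrees are all at most $k$. A graph is \emph{connected} if it is connected when directions are ignored. It is \emph{rooted} if there is a vertex with a directed path to every other vertex. Every strongly connected graph is rooted.

\begin{definition}[Local dynamics]
A \emph{family of rates on $D$} is a collection $r$ of real numbers $r_v(x,b)$, with $v\in V$, $x\in A^V$ and $b\ne x_v$, such that $r_v(x,b)$ depends on $x$ only through $x_v$ and $x_{D(v)}$. Its generator is
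\[
L_rf(x)=\sum_{v\in V}\sum_{b\neq x_v} r_v(x,b)\,\bigl[f(x^{v\to b})-f(x)\bigr].
\]
\end{definition}

The families of rates on $D$ form a finite-dimensional vector space, and \emph{almost every} refers to Lebesgue measure on it. If all rates are positive, $L_r$ generates an irreducible Markov chain. Its invariant distribution $\pi_r$ is positive and is the only probability distribution with $\pi_rL_r=0$. These chains are the continuous time Bayesian networks of \citet{NSK}. Discrete-time chains with local single-site updates are covered as well, since their transition matrices have the form $I+L_r$.

For a positive distribution $\pi$, the conditional dependence graph $G^*$ joins $u$ and $v$ when $X_u$ and $X_v$ are dependent given all the other variables.

\begin{proposition}\label{prop:complete}
If $D$ is connected, then for almost every positive family of rates $r$ on $D$ the conditional dependence graph of $\pi_r$ is complete.
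\end{proposition}

The proof is in the Appendix. The loss of conditional independence in such chains was noted by \citet{NSK}, and \citet{Boege} study it for diffusions. Thus a consistent estimator of $G^*$ typically returns the complete graph, however sparse the interactions are.

\section{Identifiability from the invariant distribution}

The main result of the paper is the following.

\begin{theorem}\label{thm:main}
For every $q\ge2$ and $k\ge1$ there is $d_0=d_0(q,k)$ with the following property. Let $d\ge d_0$ and let $D^*\in\cD_k$ be rooted. For almost every positive family of rates $r$ on $D^*$, if $D'\in\cD_k$ and $r'$ is a nonzero family of rates on $D'$ with $\pi_rL_{r'}=0$, then $r'$ is a constant multiple of $r$ and $D^*\subset D'$.
\end{theorem}

In particular, $D^*$ is the smallest graph in $\cD_k$ that carries a nonzero dynamics preserving $\pi_r$.

\begin{remark}
The constant cannot be identified, since it only changes the unit of time. An exceptional set is needed: in a reversible dynamics the rates of one vertex can be doubled without changing $\pi_r$. A lower bound on $d$ is also needed: if $d\le k+1$, the Gibbs sampler of any positive distribution is carried by a graph in $\cD_k$.
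\end{remark}

Before proving the theorem we rewrite the equation $\pi L_r=0$ in terms of moments. For $\beta\in A^V$ put
\[
\supp\beta=\{v:\beta_v\ne0\},\qquad I_\beta(x)=\prod_{v\in\supp\beta}\one\{x_v=\beta_v\}.
\]
The functions $I_\beta$ form a basis of the functions on $A^V$. We write $0$ for the all-zero configuration and $e_{v,i}=0^{v\to i}$. If $\gamma$ and $\beta$ agree on $\supp\gamma\cap\supp\beta$, then $I_\gamma I_\beta=I_{\gamma\vee\beta}$, where $\gamma\vee\beta$ carries the nonzero symbols of both. Otherwise $I_\gamma I_\beta=0$.

For $i\in A_*$ let $g_{v,i}=L_rI_{e_{v,i}}$. This is a function of $(x_v,x_{D(v)})$. The rates are recovered by
\[
r_v(x,b)=g_{v,b}(x)\quad(b\notin\{0,x_v\}),\qquad r_v(x,0)=-\sum_{i\in A_*}g_{v,i}(x)\quad(x_v\neq0).
\]
So $r\mapsto g$ is a linear bijection onto the space $\cG(D)$ of all families $(g_{v,i})_{v\in V,\,i\in A_*}$ in which $g_{v,i}$ is a real function of $(x_v,x_{D(v)})$. Expand $g_{v,i}=\sum_\gamma \hat g_{v,i}(\gamma)I_\gamma$, where $\supp\gamma\subset\{v\}\cup D(v)$. Since
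\[
L_rI_\beta=\sum_{v\in\supp\beta}g_{v,\beta_v}\,I_{\beta^{v\to0}},
\]
a measure with moments $m(\beta)=\pi(I_\beta)$ satisfies $\pi L_r=0$ if and only if
\begin{equation}\label{eq:row}
\sum_{v\in\supp\beta}\ \sum_\gamma \hat g_{v,\beta_v}(\gamma)\,m(\gamma\vee\beta^{v\to0})=0
\qquad\text{for all }\beta\ne0 .
\end{equation}
Terms in which $\gamma\vee\beta^{v\to0}$ is undefined are omitted. We call the equation for a given $\beta$ \emph{row} $\beta$, and we call $\gamma\vee\beta^{v\to0}$ the \emph{index} of a term.

With $m(0)=1$, \eqref{eq:row} is a square linear system for the other moments. Call $g$ \emph{regular} if this system is nonsingular, and write $m_g$ for its solution. Nonnegative rates with a unique invariant distribution are regular.

\begin{lemma}\label{lem:generic}
Let $Q$ be a polynomial in the moments. If $Q(m_g)\ne0$ for one regular $g\in\cG(D)$, then $Q$ is nonzero at the moments of $\pi_r$ for almost every positive $r$ on $D$.
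\end{lemma}

\begin{proof}
By Cramer's rule, $g\mapsto Q(m_g)$ is a rational function on $\cG(D)$, defined at every regular point. It is not identically zero, so its zero set is null.
\end{proof}

The point $g$ in the lemma need not come from positive rates. We now describe the points we shall use. Let $T$ be a spanning tree of $D^*$ directed away from a root $\rho$, and let $\bar v$ be the parent of $v\neq\rho$ in $T$. For $\lambda\in\R^{V\times A_*}$ and $\epsilon>0$, define an element of $\cG(D^*)$ by
\begin{equation}\label{eq:special}
g_{v,i}(x)=-\lambda_{v,i}\one\{x_v=i\}+\epsilon\one\{x_{\bar v}\ne0\}\quad(v\ne\rho),
\qquad g_{\rho,i}(x)=-\lambda_{\rho,i}\one\{x_\rho=i\}+\epsilon .
\end{equation}
Put $\lambda(\beta)=\sum_{v\in\supp\beta}\lambda_{v,\beta_v}$. A \emph{move} at $v\in\supp\beta$ replaces the symbol at $v$ by $0$. If $v\ne\rho$ and $\beta_{\bar v}=0$, it also writes an arbitrary symbol of $A_*$ at $\bar v$. For the family \eqref{eq:special}, the system \eqref{eq:row} becomes
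\begin{equation}\label{eq:dual}
\lambda(\beta)\,m(\beta)=\epsilon\sum_{\text{moves }\beta\to\beta'}m(\beta').
\end{equation}
This is a coalescing duality of the kind used for the voter model \citep{Liggett}. Every move lowers the \emph{height} $\sum_{v\in\supp\beta}(1+\operatorname{depth}v)$. The system is therefore triangular, and \eqref{eq:special} is regular whenever $\lambda(\beta)\ne0$ for all $\beta\ne0$.

\begin{proposition}\label{prop:peaks}
There is $d_0(q,k)$ such that the following holds if $d\ge d_0$ and every vertex of $T$ has at most $k$ children. There are a set $\cP\subset A^V$ containing $0$, a vector $\lambda$, and vectors $\lambda^\epsilon\to\lambda$ as $\epsilon\downarrow0$, such that:
\begin{enumerate}
\item[(i)] any two elements of $\cP$ differ at more than $4k+4$ vertices;
\item[(ii)] every configuration on a set of at most $4k+1$ vertices is the restriction of an element of $\cP$;
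\item[(iii)] $\lambda(\beta)=0$ if and only if $\beta\in\cP$;
\item[(iv)] for small $\epsilon$, the family \eqref{eq:special} with parameters $(\lambda^\epsilon,\epsilon)$ is regular, and its moments satisfy
\[
m_\epsilon(\alpha)\to t_\alpha\in\R\setminus\{0\}\quad(\alpha\in\cP),\qquad m_\epsilon(\beta)=O(\epsilon)\quad(\beta\notin\cP).
\]
\end{enumerate}
\end{proposition}

We call the elements of $\cP$ \emph{peaks}. Their construction is given in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $D'\in\cD_k$ and let $H=D^*\cup D'$, so that $H\in\cD_{2k}$. Write $N_v=\{v\}\cup H(v)$. For a vector of moments $m$, let $\mathcal K(m)$ be the space of all $h\in\cG(H)$ that satisfy \eqref{eq:row} with $h$ in place of $g$. We claim that
\begin{equation}\label{eq:claim}
\dim\mathcal K(m_\epsilon)\le1\qquad\text{for all small }\epsilon .
\end{equation}

The claim implies the theorem. It says that a minor of order $\dim\cG(H)-1$ of the linear system for $h$ is nonzero at $m_\epsilon$. This minor is a polynomial in the moments. By Lemma~\ref{lem:generic}, for almost every positive $r$ on $D^*$ the rates $r'$ on $H$ with $\pi_rL_{r'}=0$ form a space of dimension at most one, and this space contains $r$. There are finitely many choices of $D'$. Finally, for almost every $r$ the rates at each vertex $v$ depend on every vertex of $D^*(v)$. A nonzero multiple of $r$ can then be carried by $D'$ only if $D^*\subset D'$.

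Suppose that \eqref{eq:claim} fails along a sequence $\epsilon\downarrow0$. Then we can choose unit vectors $h^\epsilon\in\mathcal K(m_\epsilon)$ with $\hat h^\epsilon_{\rho,1}(e_{\rho,1})=0$. Along a subsequence they converge to a unit vector $h$. We show in three steps that $h=0$.

Each row used below differs from some peak $\alpha$ at no more than $2k+1$ vertices. Each index in that row then differs from $\alpha$ at no more than $4k+2$ vertices. By (i), the only peak that can occur as an index is $\alpha$. Letting $\epsilon\downarrow0$ and using (iv), we obtain that
\begin{equation}\label{eq:limit}
\text{in such a row, the coefficients of $h$ in the terms with index $\alpha$ sum to zero.}
\end{equation}

\noindent\emph{Step 1: $\hat h_{v,i}(\gamma)=0$ if $\gamma_v\ne i$.}
Let $S=\supp\gamma\setminus\{v\}$. By (ii), there is a peak $\alpha$ that agrees with $\gamma$ on $N_v$. Let $\beta$ be obtained from $\alpha$ by writing $0$ on $S$ and $i$ at $v$. In row $\beta$, a term coming from a vertex $v'\ne v$ has an index with symbol $i$ at $v$, so its index is not $\alpha$. A term $\hat h_{v,i}(\gamma')$ has index $\alpha$ exactly when $\gamma'=\gamma$, because $\beta^{v\to0}$ vanishes on $N_v$. By \eqref{eq:limit}, $\hat h_{v,i}(\gamma)=0$.

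\medskip
\noindent\emph{Step 2: $\hat h_{v,i}(\gamma)=0$ if $\gamma_v=i$ and $S=\supp\gamma\setminus\{v\}$ is nonempty.}
Pick $w\in S$ and let
\[
Y=N_v\cup\{v':w\in H(v')\}.
\]
Since $|Y|\le4k+1$, there is a peak $\alpha$ that agrees with $\gamma$ on $Y$. Thus $Y\cap\supp\alpha=S\cup\{v\}$. Let $\beta$ be obtained from $\alpha$ by writing $0$ on $S$.

Suppose that a term $\hat h_{v',\beta_{v'}}(\gamma')$ in row $\beta$ has index $\alpha$. Then $w\in\supp\gamma'\subset N_{v'}$. Also $v'\neq w$, because $v'\in\supp\beta$. Hence $v'\in Y\cap\supp\beta=\{v\}$. As $\beta^{v\to0}$ vanishes on $N_v$, we must have $\gamma'=\gamma$, and this term does have index $\alpha$. By \eqref{eq:limit}, $\hat h_{v,i}(\gamma)=0$.

\medskip
\noindent\emph{Step 3: the remaining coefficients.}
By Steps 1 and 2, there is $\theta\in\R^{V\times A_*}$ with
\[
h_{v,i}(x)=-\theta_{v,i}\one\{x_v=i\},\qquad \theta_{\rho,1}=0 .
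\]
Define $\theta(\beta)$ in the same way as $\lambda(\beta)$. Applying \eqref{eq:limit} to row $\alpha$ gives $\theta(\alpha)=0$ for every peak $\alpha$.

We now examine terms of order $\epsilon$. Call $\hat h^\epsilon_{v,i}(e_{v,i})$ a diagonal coefficient. All other coefficients of $h^\epsilon$ tend to zero. So a term with a nondiagonal coefficient is $o(\epsilon)$ unless its index is a peak. In a row $\beta\notin\cP$, the diagonal terms add up to $-\theta(\beta)m_\epsilon(\beta)+o(\epsilon)$.

Fix $v\ne\rho$, put $u=\bar v$, and let $i,a\in A_*$. No move takes $e_{v,i}$ to a peak, so \eqref{eq:dual} gives $m_\epsilon(e_{v,i})=O(\epsilon^2)$. Row $e_{v,i}$ therefore yields
\begin{equation}\label{eq:const}
\hat h^\epsilon_{v,i}(0)=o(\epsilon).
\end{equation}
Choose a peak $\alpha$ that agrees with $e_{u,a}$ on $N_v$, and put
\[
\beta_1=\alpha^{v\to i},\qquad\beta_2=(\beta_1)^{u\to0}.
\]
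From each of $\beta_1$ and $\beta_2$ exactly one move leads to $\alpha$, and by (i) no move leads to another peak. By \eqref{eq:dual},
\begin{equation}\label{eq:first}
m_\epsilon(\beta_s)=\frac{\epsilon\,t_\alpha}{\lambda(\beta_s)}+o(\epsilon),\qquad s=1,2 .
\end{equation}
In both rows, only terms coming from $v$ can have index $\alpha$. In row $\beta_1$ they are those with $\gamma\in\{0,e_{u,a}\}$, and in row $\beta_2$ the only one has $\gamma=e_{u,a}$. Using \eqref{eq:const} and \eqref{eq:first}, the two rows read
\[
m_\epsilon(\alpha)\,\hat h^\epsilon_{v,i}(e_{u,a})=\epsilon\,t_\alpha\,\frac{\theta(\beta_s)}{\lambda(\beta_s)}+o(\epsilon),\qquad s=1,2 .
\]
The left side does not depend on $s$. Since $\theta(\alpha)=\lambda(\alpha)=0$, we conclude that
\[
\frac{\theta_{v,i}}{\lambda_{v,i}}=\frac{\theta_{v,i}-\theta_{u,a}}{\lambda_{v,i}-\lambda_{u,a}},
\qquad\text{that is,}\qquad
\frac{\theta_{v,i}}{\lambda_{v,i}}=\frac{\theta_{u,a}}{\lambda_{u,a}} .
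\]
The denominators are nonzero by (i) and (iii). This holds for every arc of $T$ and all $i,a\in A_*$, so $\theta$ is a multiple of $\lambda$. As $\theta_{\rho,1}=0$ and $\lambda_{\rho,1}\ne0$, we get $\theta=0$. Hence $h=0$, a contradiction, and \eqref{eq:claim} is proved.
\end{proof}

\section{The estimator of the interaction graph and its consistency}

Let $\{X^{(i)}:i\ge1\}$ be a stationary process on $A^V$ with marginal distribution $\pi$. We assume that, for all $j,\ell\ge1$ and all $x$,
\begin{equation}\label{eq:mixing}
\bigl|\mathbb P(X^{(j+\ell)}=x\mid X^{(1)},\dots,X^{(j)})-\pi(x)\bigr|\le\psi(\ell),
\qquad\sum_{\ell\ge1}\psi(\ell)<\infty .
\end{equation}
This is implied by the mixing hypothesis of \citet{LS}. It holds for independent replicates, and for a stationary trajectory of a positive dynamics observed at any fixed spacing. The temporal dependence of the sample need not be related to the dynamics being estimated. Let $\widehat\pi$ be the empirical distribution of the first $n$ observations.

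\begin{lemma}\label{lem:lil}
Under \eqref{eq:mixing}, $\|\widehat\pi-\pi\|_1^2=O(n^{-1}\log\log n)$ almost surely.
\end{lemma}

The short proof is recalled in the Appendix. To fix the unit of time, let $\mathcal R(D)$ be the compact convex set of nonnegative rates on $D$ with $\sum_{v,x,b}r_v(x,b)=1$. For $r\in\mathcal R(D)$ the matrix $P_r=I+L_r$ is stochastic. Define
\[
\log\widehat L(D)=\max_{r\in\mathcal R(D)}\ \sum_{i=1}^n\log(\widehat\pi P_r)(X^{(i)}).
\]
The sum is the propagator likelihood of \citet{DB}. It is concave in $r$ and depends on the sample only through $\widehat\pi$. We combine it with the penalty of \citet{LS} and set
\begin{equation}\label{eq:est}
\widehat D=\underset{D\in\cD_k}{\arg\max}\ \Bigl\{\log\widehat L(D)-c\log n\sum_{v\in V}q^{|D(v)|}\Bigr\}.
\end{equation}
Let $\widehat r$ be a maximizer in the definition of $\widehat L(\widehat D)$.

\begin{theorem}\label{thm:cons}
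Let $d\ge d_0(q,k)$ be fixed and let $D^*\in\cD_k$ be rooted. For almost every positive family of rates $r$ on $D^*$, every stationary process with marginal $\pi_r$ that satisfies \eqref{eq:mixing}, and every $c>0$, the following holds with probability one. We have $\widehat D=D^*$ for all large $n$, and
\[
\|\widehat r-r^*\|=O\Bigl(\sqrt{n^{-1}\log\log n}\Bigr),
\]
where $r^*$ is the multiple of $r$ that lies in $\mathcal R(D^*)$.
\end{theorem}

\begin{proof}
Take $r$ as in Theorem~\ref{thm:main}, write $\pi=\pi_r$, and work on the event of Lemma~\ref{lem:lil}. Let $\mathrm{KL}$ be the Kullback--Leibler divergence and put
\[
\Delta_n(D)=\min_{r'\in\mathcal R(D)}\mathrm{KL}(\widehat\pi\,;\,\widehat\pi P_{r'}).
\]
Then $\log\widehat L(D)$ equals $-n\Delta_n(D)$ plus a quantity that does not depend on $D$. We have $\widehat\pi P_{r^*}-\widehat\pi=(\widehat\pi-\pi)L_{r^*}$, and $\widehat\pi P_{r^*}$ converges to the positive vector $\pi$. Bounding $\mathrm{KL}$ by the chi-square distance gives
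\begin{equation}\label{eq:true}
n\Delta_n(D^*)=O(\log\log n).
\end{equation}
A graph $D\in\cD_k$ other than $D^*$ falls into one of two cases.

\medskip
\noindent Case (a), $D^*\subsetneq D$ (overfitting). Since $\Delta_n(D)\ge0$, \eqref{eq:true} shows that $\log\widehat L(D)-\log\widehat L(D^*)$ is at most $O(\log\log n)$. The penalty of $D$ exceeds that of $D^*$ by at least $c\log n$. So $D$ is eventually rejected.

\medskip
\noindent Case (b), $D^*\not\subset D$ (underfitting). By Theorem~\ref{thm:main}, $\pi L_{r'}\ne0$ for all $r'\in\mathcal R(D)$. By compactness there is $\delta>0$ such that, for large $n$, $\|\widehat\pi L_{r'}\|_1\ge\delta$ on $\mathcal R(D)$. Pinsker's inequality gives $n\Delta_n(D)\ge n\delta^2/2$. The penalties are $O(\log n)$, so $D$ is eventually rejected.

\medskip
As $\cD_k$ is finite, $\widehat D=D^*$ for all large $n$. Pinsker's inequality, \eqref{eq:true} and Lemma~\ref{lem:lil} then give
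\[
\|\pi L_{\widehat r-r^*}\|_1\le\|\widehat\pi L_{\widehat r}\|_1+\|(\widehat\pi-\pi)L_{\widehat r}\|_1=O\Bigl(\sqrt{n^{-1}\log\log n}\Bigr).
\]
On the space of rates on $D^*$, the kernel of $r'\mapsto\pi L_{r'}$ is spanned by $r^*$. This linear map is therefore injective on the rates with total sum zero, which include $\widehat r-r^*$. The stated bound follows.
\end{proof}

\section*{Discussion}

For almost every dynamics on a large rooted graph of bounded degree, the invariant distribution has a complete conditional dependence graph, and yet it determines the sparse directed graph that produced it. The information lies in the stationarity equations. These equations couple the rates of different vertices, which is why the criterion \eqref{eq:est} is global and does not split into one term per neighborhood.

The results have three main limitations. First, the proof gives a threshold $d_0$ that is exponential in $k$, and we do not know the smallest possible value. Second, rootedness is used to make the peaks appear in the stationary solution, and we do not know whether connectedness suffices. Third, Theorem~\ref{thm:cons} is asymptotic in $n$ for fixed $d$. The estimator uses the full empirical distribution and a search over $\cD_k$, and we prove no bound on sample size or running time that is polynomial in $d$. A natural next question is whether marginals of bounded order already determine the dynamics.

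\section*{Appendix}

We first choose the peaks. Let $[\beta]\in\{0,1\}^{V\times A_*}$ be the vector with entries $\one\{\beta_v=i\}$, so that $\lambda(\beta)=\lambda\cdot[\beta]$. Let $T_z$ be the subtree of $T$ rooted at $z$. Let $\alpha|_z$ be the configuration equal to $\alpha$ on $T_z$ and to $0$ elsewhere.

\begin{lemma}\label{lem:random}
Let $d\ge d_0(q,k)$, and assume that every vertex of $T$ has at most $k$ children. There is a set $\cP=\{0,\alpha^1,\dots,\alpha^M\}$ that satisfies (i) and (ii) of Proposition~\ref{prop:peaks} and has the following properties.
\begin{enumerate}
\item[(a)] If $[\beta]$ lies in the span of $[\alpha^1],\dots,[\alpha^M]$, then $\beta\in\cP$.
\item[(b)] For $j\ne j'$, no sequence of moves leads from $\alpha^j$ to $\alpha^{j'}$.
\item[(c)] For each $j$ and $u\in V$, let $U_{j,u}$ be spanned by $[\alpha^j]$, the vectors $[e_{u,i}]$ with $i\in A_*$, and the vectors $[\alpha^j|_z]$ with $z$ a child of $u$. Then the vectors $[\alpha^{j'}]$, $j'\ne j$, are linearly independent modulo $U_{j,u}$.
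\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=4k+1$ and $M=\lceil(K+1)q^K\log d\rceil$. Draw $\alpha^1,\dots,\alpha^M$ independently and uniformly from $A^V$. We show that each property holds with probability tending to one as $d\to\infty$, uniformly in $T$. The arguments for (a) and (c) follow \citet{Odlyzko}.

The number of vertices at which two of the $M+1$ configurations differ is binomial with parameters $d$ and $1-1/q$. A union bound gives (i). Property (ii) fails with probability at most $(dq)^K(1-q^{-K})^M\le q^K/d$.

For (a), put $\xi_v=(\one\{\alpha^j_v=1\})_{j\le M}$. These are independent vectors with independent Bernoulli$(1/q)$ entries. If $[\beta]=\sum_ja_j[\alpha^j]$, then $a\cdot\xi_v\in\{0,1\}$ for every $v$. Each $\xi_v$ avoids a given proper subspace with probability at least $1/q$. So, with probability tending to one, the vectors $\xi_v$ with $v\le d/2$ span $\R^M$. Given these vectors, at most $2^M$ candidates $a$ remain.

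Consider a candidate that is neither zero nor a standard basis vector. If it has exactly one nonzero entry, then $a\cdot\xi_v\notin\{0,1\}$ with probability $1/q$. If it has two or more, then varying two corresponding entries of $\xi_v$ produces at least three values of $a\cdot\xi_v$. In either case $a\cdot\xi_v\notin\{0,1\}$ with probability at least $q^{-2}$. The probability that some such candidate survives all $v>d/2$ is at most $2^M(1-q^{-2})^{d/2}$, which tends to zero.

For (b), list the vertices in order of decreasing depth, and let $Y_s$ consist of the first $s$. If $\bar v\in Y_s$ then $v\in Y_s$, so no move increases $|Y_s\cap\supp\beta|$. If $\alpha^j$ leads to $\alpha^{j'}$, then
\[
|Y_s\cap\supp\alpha^j|-|Y_s\cap\supp\alpha^{j'}|\ge0\qquad\text{for all }s\le d.
\]
The left side is a nondegenerate symmetric random walk with steps in $\{-1,0,1\}$. It stays nonnegative for $d$ steps with probability $O(d^{-1/2})$, and $M^2d^{-1/2}\to0$.

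For (c), note that $U_{j,u}$ depends on the random configurations only through $\alpha^j$ and has dimension at most $q+k$. A subspace of dimension $s$ contains at most $2^s$ vectors with entries in $\{0,1\}$. Revealing the other configurations one at a time, we see that (c) fails with probability at most $dM^2\,2^{M+q+k}q^{-d}$, which tends to zero.
\end{proof}

Next we compute the leading term of the moment at a peak. Fix $\alpha\ne0$. Let $W$ consist of $\supp\alpha$ and all its ancestors in $T$, and put $n_\alpha=|W|$. Call the vertices of $W\setminus\supp\alpha$ \emph{holes}.

Any sequence of moves from $\alpha$ to $0$ includes a move at every vertex of $W$, since a subtree $T_v$ can be emptied only by a move at $v$. The shortest sequences $\alpha=\beta_0\to\dots\to\beta_{n_\alpha}=0$ move each vertex of $W$ once. Such a sequence is specified by an ordering of $W$ in which children precede parents, together with the symbol $i_u\in A_*$ written at each hole $u$. Define the rational function
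\[
F_\alpha(\lambda)=\sum_{\text{shortest sequences}}\ \prod_{s=1}^{n_\alpha-1}\frac1{\lambda(\beta_s)-\lambda(\alpha)} .
\]

\begin{lemma}\label{lem:product}
For $u\in W$, let $C_u$ be the set of children of $u$ that lie in $W$, and put $\mu_z=\lambda(\alpha|_z)$. Then $F_\alpha=\prod_{u\in W}R_u$, where
\[
R_u=\prod_{z\in C_u}\frac{-1}{\mu_z}\quad\text{if }u\in\supp\alpha,
\qquad
R_u=\sum_{i\in A_*}\sum_{\sigma}\prod_{s=1}^{|C_u|}\frac1{\lambda_{u,i}-\mu_{\sigma(1)}-\dots-\mu_{\sigma(s)}}\quad\text{if $u$ is a hole},
\]
and $\sigma$ ranges over the orderings of $C_u$.
\end{lemma}

\begin{proof}
Both sides are rational. It suffices to consider the open set on which $\lambda_{v,\alpha_v}<0$ for $v\in\supp\alpha$ and $\lambda_{u,i}>0$ for all holes $u$ and all $i$. There, every $E_s=\lambda(\beta_s)-\lambda(\alpha)$ with $s\geq1$ is positive.

Write $1/E_s=\int_0^\infty e^{-E_sy}\,dy$, and regard $y$ as the time between moves $s$ and $s+1$. Let $\tau_v$ be the time of the move at $v$, with $\tau_\rho=0$. A vertex $v\in\supp\alpha$ contributes $-\lambda_{v,\alpha_v}$ to $E_s$ from time $\tau_v$ until time $0$. A hole $u$ contributes $\lambda_{u,i_u}$ from the first move of one of its children until time $\tau_u$. Summing over the orderings,
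\[
F_\alpha=\sum_{(i_u)}\int\exp\Bigl(-\sum_{v\in\supp\alpha}\lambda_{v,\alpha_v}\tau_v-\sum_{u\text{ hole}}\lambda_{u,i_u}\max_{z\in C_u}(\tau_u-\tau_z)\Bigr)\,d\tau ,
\]
where the domain is $\{\tau_z<\tau_{\bar z}\text{ for all }z\in W\setminus\{\rho\}\}$.

Change variables to $y_z=\tau_{\bar z}-\tau_z>0$. The Jacobian has absolute value one, and
\[
-\sum_{v\in\supp\alpha}\lambda_{v,\alpha_v}\tau_v=\sum_{z\in W\setminus\{\rho\}}\mu_zy_z .
\]
The integral now factorizes over the sets $C_u$. For $u\in\supp\alpha$ the factor is $\prod_{z\in C_u}(-1/\mu_z)$. For a hole it is
\[
\sum_{i\in A_*}\int\exp\Bigl(\sum_{z\in C_u}\mu_zy_z-\lambda_{u,i}\max_{z\in C_u}y_z\Bigr)\,dy .
\]
Splitting this integral according to the decreasing order $\sigma$ of the $y_z$ gives the stated formula.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:peaks}]
Take $\cP$ from Lemma~\ref{lem:random}, so that (i) and (ii) hold. Let
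\[
\Lambda=\{\lambda:\lambda(\alpha^1)=\dots=\lambda(\alpha^M)=0\}.
\]
By (a), for $\beta\notin\cP$ the linear form $\lambda\mapsto\lambda(\beta)$ is not identically zero on $\Lambda$. So (iii) holds at almost every point of $\Lambda$.

Fix $\alpha=\alpha^j$ and one factor $R_u$ in Lemma~\ref{lem:product}. We first find a vector $\lambda$ with $\lambda(\alpha)=0$ at which the denominators of $R_u$, and $R_u$ itself, are nonzero.
\begin{itemize}
\item If $u\in\supp\alpha$, set every entry of $\lambda$ equal to $1$ except $\lambda_{u,\alpha_u}$, which is chosen to make $\lambda(\alpha)=0$. Then $\mu_z>0$ for all $z\in C_u$.
\item If $u$ is a hole, set $\lambda_{u,i}=1$ for all $i$, and set all other entries to $0$. Then every denominator in $R_u$ equals $1$.
\end{itemize}
The factor $R_u$ and its denominators depend only on the inner products of $\lambda$ with vectors in $U_{j,u}$. By (c), some point of $\Lambda$ has the same inner products with these vectors. Hence $R_u$ is defined and nonzero at almost every point of $\Lambda$.

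There are finitely many pairs $(j,u)$. We can therefore fix $\lambda\in\Lambda$ such that (iii) holds and all these factors are defined and nonzero. By (b), no intermediate configuration in a sequence of moves from $\alpha^j$ to $0$ is a peak. So $F_{\alpha^j}(\lambda)$ is defined, and by Lemma~\ref{lem:product} it is nonzero.

By (i) and (c), the vectors $[\alpha^j]$ are linearly independent. We can thus choose $\lambda^\epsilon\to\lambda$ with
\[
\lambda^\epsilon(\alpha)=\epsilon^{n_\alpha}\qquad\text{for all }\alpha\in\cP\setminus\{0\}.
\]
For small $\epsilon$ we then have $\lambda^\epsilon(\beta)\ne0$ for all $\beta\ne0$, so the family \eqref{eq:special} is regular. Iterating \eqref{eq:dual} from a nonzero peak $\alpha$ gives the finite sum
\[
\epsilon^{n_\alpha}\,m_\epsilon(\alpha)=\sum_{\alpha\to\beta_1\to\dots\to\beta_l=0}\epsilon^{\,l}\prod_{s=1}^{l-1}\frac1{\lambda^\epsilon(\beta_s)} .
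\]
All denominators on the right have nonzero limits, and $l\ge n_\alpha$. Since $\lambda(\alpha)=0$, it follows that $m_\epsilon(\alpha)\to F_\alpha(\lambda)\ne0$. Also $m_\epsilon(0)=1$. Finally, induction on the height in \eqref{eq:dual} shows that $m_\epsilon(\beta)=O(\epsilon)$ for $\beta\notin\cP$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
Fix two distinct vertices and join them by a simple path $B=\{u_0,\dots,u_l\}$, ignoring directions. For each step of the path choose one arc $e$ of $D$ and a weight $w_e>0$. For $v\in B$ and $S\subset B$, let $\eta_v(S)$ be the product of $w_e$ over the chosen arcs $e=(u,v)$ with $u\in S$.

Consider the following dynamics on $D$. Every nonzero symbol changes to $0$ at rate one. A vertex $v\in B$ changes from $0$ to $1$ at rate $\epsilon\eta_v(S)$, where $S$ is the set of vertices of $B$ in state $1$. There are no other transitions. The invariant distribution is unique and is supported on the indicator configurations of sets $S\subset B$. We write it as $\pi_\epsilon(S)$.

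Balancing the flow between consecutive values of $|S|$ gives $\pi_\epsilon(S)=O(\epsilon^{|S|})$. The balance equation at $S$ then shows, by induction, that $\epsilon^{-|S|}\pi_\epsilon(S)\to Z(S)$, where
\[
Z(\emptyset)=1,\qquad |S|\,Z(S)=\sum_{v\in S}\eta_v(S\setminus\{v\})\,Z(S\setminus\{v\}).
\]
Hence $Z(S)$ is the average, over the orderings of $S$, of the product of $w_e$ over the chosen arcs $e=(u,v)$ within $S$ for which $u$ precedes $v$.

We claim that the weights can be chosen so that
\[
\frac{Z(B)\,Z(B\setminus\{u_0,u_l\})}{Z(B\setminus\{u_0\})\,Z(B\setminus\{u_l\})}\ne1 .
\]
For $l=1$ the ratio is $(1+w_e)/2$. For $l\ge2$, divide each $Z(S)$ by $\prod_{e\subset S}\max(1,w_e)$, which leaves the ratio unchanged. Let $w_e\to\infty$ if $e$ points from $u_{s-1}$ to $u_s$, and let $w_e\to0$ otherwise. For each of the four sets only the ordering along the path survives, so the normalized $Z(S)$ tends to $1/|S|!$. The ratio tends to $l/(l+1)$, which proves the claim.

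For these weights and small $\epsilon$, the polynomial
\[
\pi(B)\,\pi(B\setminus\{u_0,u_l\})-\pi(B\setminus\{u_0\})\,\pi(B\setminus\{u_l\})
\]
is nonzero at $\pi_\epsilon$. It vanishes whenever $X_{u_0}$ and $X_{u_l}$ are independent given the other variables. Probabilities are linear in the moments, so Lemma~\ref{lem:generic} applies. A union over the pairs of vertices finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lil}]
We use the martingale decomposition of \citet{Gordin}. Fix $x$, and put
\[
Y_i=\one\{X^{(i)}=x\}-\pi(x),\qquad Z_j=\sum_{\ell\ge1}\mathbb E\bigl[Y_{j+\ell}\mid X^{(1)},\dots,X^{(j)}\bigr].
\]
By \eqref{eq:mixing}, the variables $Z_j$ are uniformly bounded, and $Y_1+\dots+Y_j+Z_j$ is a martingale with bounded increments. By the maximal Azuma--Hoeffding inequality, its absolute value exceeds $C\sqrt{2^s\log s}$ by time $2^s$ with probability $O(s^{-2})$, if $C$ is large enough. The Borel--Cantelli lemma gives $|Y_1+\dots+Y_n|=O(\sqrt{n\log\log n})$ almost surely. There are finitely many $x$, so the lemma follows.
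\end{proof}

\end{document}
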